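# Two Sharp Limits on Semidefinite Programming for Set Partitioning Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao's semidefinite programming relaxation, SDP, of the set partitioning problem is never weaker than the linear programming relaxation, LP. We determine in two settings how far this comparison can be improved.

The SDP bound is strictly better whenever the LP bound is not tight and the optimal LP face has dimension at most one. An example with 20 rows shows that this fails in dimension two. The form of the example is forced: over a two-dimensional face with no integer point, every SDP solution is a multiple of a Gram matrix of vectors in $\mathbb Z^3$.

Our main result concerns random problems with $n$ columns, $d$ ones in each row and $k$ ones in each column, for fixed $d,k\ge3$. With high probability, the SDP is infeasible if $d\le k$ and feasible if $d>k$. In the second case, feasibility survives $n^\gamma$ rounds of the semidefinite Lovász–Schrijver operator, where $\gamma=\gamma(d,k)>0$. A proof of infeasibility that branches on variables and uses these relaxations then needs $2^{n^\gamma}$ nodes. This applies already at $d=k+1$, where with high probability no partition exists.

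## 1 Introduction and Notation

### 1.1 Introduction

An instance of the set partitioning problem, SP, consists of an $m\times n$ 0-1 matrix $A$ with no zero column and a cost vector $c$. We seek

$$\mu^*=\min\{c^tx: Ax=e,\ x\in\{0,1\}^n\}.$$

The LP bound $\mu_{LP}$ is the minimum over $P=\{x\ge0:Ax=e\}$.

Zhao [ZHA96, Chapter 5] derived an SDP bound $\mu_{SDP}$ from a projection and the gangster operator, and proved that $\mu_{SDP}\ge\mu_{LP}$. In his tests the two bounds agree only when both equal $\mu^*$. He proposed large sparse problems as the next application. This paper has two purposes:

- to find the smallest dimension of a face of $P$ that contains no partition and is not cut off by the SDP;
- to find which random regular problems are refuted by the SDP, and whether iterating the relaxation refutes more.

The answer to the first question is two. The closest earlier result is that the Lovász theta relaxation becomes exact when its rank is restricted to two [BMZ02]. The dimension $n-m$ also bounds the singularity degree of a related relaxation, see [HU26].

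For the second question, let the row sums be $d$ and the column sums $k$. Moore [MOO16] found the threshold for the existence of a partition. With high probability there is none if

$$d\,(1-1/d)^{(d-1)(k-1)}<1. \tag{1.1}$$

For $k\ge3$ this includes the range $k<d\le2^{k-1}$. We show that the SDP refutes the problem exactly when $d\le k$, that is, when $Ax=e$ already determines $x$. A small polynomial number of Lovász–Schrijver rounds does not move this threshold.

Earlier lower bounds for sparse random constraints are mainly of two kinds. Sharp thresholds or values are known for the basic SDP of several regular models [DMO19, MOP20], with extensions to degree four, at some loss, for max-cut [MRX20]. Lower bounds for many semidefinite rounds are known when each constraint supports a pairwise uniform distribution [AAT05, TW13, BCK15, KMOW17]. An assignment constraint supports no such distribution, since it forces $x_jx_l=0$. To our knowledge, Theorem 3.1 is the first many-round lower bound for random set partitioning that reaches the threshold of the basic SDP.

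In Section 2 we study faces of small dimension. In Section 3 we treat random problems. Section 4 gives a summary and the remaining questions.

### 1.2 Notation

The vector of ones is $e$, and $u_j$ is the $j$th unit vector. Norms are Euclidean for vectors and spectral for matrices. A minimum over the empty set is $+\infty$. A polytope is *integral* if its vertices are.

Let $T=[-e,\ A]$, and let $J$ be the set of pairs of distinct columns that share a row. The feasible set of Zhao's relaxation is

$$\mathcal F=\{Y\succeq0:\ Y_{00}=1,\ TY=0,\ Y_{jl}=0\text{ for }(j,l)\in J\},$$

with indices $0,\dots,n$. For $Y\in\mathcal F$ we have $Y_{jj}=Y_{0j}$ and $x(Y):=(Y_{11},\dots,Y_{nn})^t\in P$, see [ZHA96, Lemma 5.2 and Theorem 5.1]. Thus $\mathcal F$ is compact, and $\mu_{SDP}=\min_{Y\in\mathcal F}c^tx(Y)$.

Call $v_0,\dots,v_n$ a *vector solution* if, in every row of $A$, the vectors of its columns are pairwise orthogonal and add up to $v_0$. Then $\mathcal F$ consists of the Gram matrices of real vector solutions with $\|v_0\|=1$.

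For convex $Q\subseteq P$, the convex set $N_+(Q)\subseteq Q$ of Lovász and Schrijver [LS91] consists of those $x$ for which some $Y\succeq0$ satisfies

$$Yu_0=\operatorname{diag}(Y)=(1,x),\qquad Yu_j,\ Y(u_0-u_j)\in\operatorname{cone}(\{1\}\times Q)\quad(1\le j\le n).$$

The $r$th iterate is $N_+^r$. The first round $N_+(P)$ is Zhao's relaxation with the constraints $Y\ge0$ added. Indeed, $Yu_j\in\operatorname{cone}(\{1\}\times P)$ and $Y_{jj}=Y_{0j}$ force the gangster constraints. Conversely, for $Y\in\mathcal F$ the vector $Y(u_0-u_j)$ is a sum of columns of $Y$.

## 2 Geometry of the Feasible Set

### 2.1 Faces of Dimension at Most One

A quadratic space is *anisotropic* if no nonzero vector is orthogonal to itself. We need the next lemma over finite fields as well as over $\mathbb R$. For the real case, compare [BMZ02].

**Lemma 2.1** *Let $v_0\ne0,v_1,\dots,v_n$ be a vector solution in an anisotropic space of dimension at most two, over a field of characteristic other than two. Then $\{y\in P:y_j=0\text{ whenever }v_j=0\}$ is nonempty and integral.*

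**Proof.** Nonzero orthogonal vectors are independent, so each row has one or two nonzero vectors. If it has one, that vector is $v_0$. If it has two, they are $w$ and $v_0-w$ with $w\ne0,v_0$. These are distinct because they are orthogonal.

Colour one member of each pair $\{w,v_0-w\}$ black and the other white. The equations become $y_j=1$ when $v_j=v_0$, together with $y_j+y_l=1$ along the edges of a bipartite graph on the remaining columns with $v_j\neq0$. The nonnegative solutions form a cube with 0-1 vertices. □

**Theorem 2.1** *Let $Y\in\mathcal F$, and let $F$ be the smallest face of $P$ containing $x(Y)$. If $\operatorname{rank}Y\le2$, then $F$ is integral. This holds in particular if $\dim F\le1$.*

**Proof.** The first statement is Lemma 2.1 over $\mathbb R$. Every column of $Y$ lies in the null space of $T$ and vanishes where $x(Y)$ does. Hence the range of $Y$ lies in the span of $\{1\}\times F$, and $\operatorname{rank}Y\le\dim F+1$. □

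**Corollary 2.1** *If $\mu_{LP}<\mu^*$ and the optimal LP face has dimension at most one, then $\mu_{SDP}>\mu_{LP}$.*

**Proof.** Otherwise some $x(Y)$ lies in the optimal face. By Theorem 2.1, that face contains a partition. □

### 2.2 Faces of Dimension Two

We first show where a two-dimensional example must be sought. The idea of colouring rational vectors by reduction modulo a prime comes from Godsil and Zaks [GZ88].

**Theorem 2.2** *Let $F$ be a two-dimensional face of $P$ with no integer point. At most one $Y\in\mathcal F$ has $x(Y)\in F$. If it exists, there are $z_0,\dots,z_n\in\mathbb Z^3$ with $Y_{jl}=z_j^tz_l/z_0^tz_0$.*

**Proof.** Let the three columns of $V$ be a rational basis for the span of $\{1\}\times F$. The matrices in question are $Y=VXV^t$, where $X\succeq0$ satisfies a system of rational linear equations. By Theorem 2.1, each such $X$ is nonsingular.

Suppose that such an $X$ exists. If the linear system had a second solution, the line through the two would contain a singular $X'\succeq0$, by compactness. Hence $X$ is unique and rational. The rows $v_j$ of $V$ form a vector solution for the positive definite form $\varphi(v)=vXv^t$ on $\mathbb Q^3$.

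Suppose that $\varphi$ is anisotropic over $\mathbb Q_p$ for an odd prime $p$. Diagonalize it as $\varphi_1\oplus p\varphi_2$, where $\varphi_1,\varphi_2$ have unit coefficients. By Hensel's lemma, both are anisotropic modulo $p$. In particular $\dim\varphi_1\le2$.

The valuation of $\varphi_i(w)$ is then twice the least valuation of a coordinate of $w$. So the two summands of $\varphi$ have valuations of different parity, and every vector with $\varphi(v)=1$ has $p$-integral coordinates. This applies to $v_0$ and to $v_0-2v_j$. Hence every $v_j$ is $p$-integral.

Now reduce the $\varphi_1$-coordinates modulo $p$. This gives a vector solution as in Lemma 2.1, and therefore an integer point of $F$, a contradiction.

Thus $\varphi$ is isotropic at every odd prime and anisotropic over $\mathbb R$. We use two classical facts [SER73, Chapters III and IV]:

- a nondegenerate rational ternary form is anisotropic at an even number of places;
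- these places determine the form up to a scalar factor and rational equivalence.

The places of $\varphi$ are therefore $2$ and $\infty$, which are those of the sum of three squares. Clearing denominators gives the $z_j$. □

This case does occur. The directions used below are familiar from Kochen–Specker configurations [KS67]. The additional requirement here is that the linear equations leave only two degrees of freedom.

**Theorem 2.3** *There is a $20\times22$ matrix $A$ of full row rank for which $P$ has dimension two, $P$ has no integer point, and $\mathcal F\ne\emptyset$.*

**Proof.** Let $z_0=(1,1,3)$ and write $\bar z=z_0-z$. A prime denotes exchange of the first two coordinates. Put

$$a=(1,0,0),\quad b=(0,0,3),\quad f=(-1,0,1),$$
$$g=(-1,1,1),\quad h=(0,2,1),\quad s=(1,2,1).$$

The columns are indexed by the eleven vectors $b,a,a',f,f',g,g',h,h',s,s'$ and their complements. The rows are the eleven pairs $\{z,\bar z\}$, the triple $\{a,a',b\}$, and the eight triples

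$$\{a',f,\bar g\},\quad\{\bar b,g,\bar h\},\quad\{a,h,\bar s\},\quad\{f,s,g'\},$$
$$\{a,f',\bar g'\},\quad\{\bar b,g',\bar h'\},\quad\{a',h',\bar s'\},\quad\{f',s',g\}.$$

In each row the vectors are orthogonal and add up to $z_0$. So the Gram matrix of $z_0$ and the 22 vectors, divided by 11, lies in $\mathcal F$. Its diagonal gives a strictly positive point of $P$.

To solve $Ax=e$, put $x_a=\alpha$ and $x_{a'}=\beta$. The pairs determine the complements, and $x_b=1-\alpha-\beta$. The first three triples in the upper line give

$$x_g=x_f+\beta,\qquad x_h=x_f+\alpha+2\beta,\qquad x_s=x_f+2\alpha+2\beta.$$

The lower line gives the same equations with primes added and $\alpha,\beta$ exchanged. The two remaining triples now read

$$2x_f+x_{f'}=1-3\alpha-2\beta,\qquad x_f+2x_{f'}=1-2\alpha-3\beta.$$

Hence $x_f=(1-4\alpha-\beta)/3$ and $x_{f'}=(1-\alpha-4\beta)/3$. So $\dim P=2$ and $\operatorname{rank}A=20$.

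At an integer point, nonnegativity forces $\alpha=\beta=0$. But then $x_f=1/3$. □

**Corollary 2.2** *Corollary 2.1 is false for optimal faces of dimension two.*

**Proof.** Give the 22 columns cost zero, and append the column $e$ with cost one. Then $\mu_{LP}=\mu_{SDP}=0$ and $\mu^*=1$. The optimal LP face is the polygon of Theorem 2.3. □

## 3 Large Sparse Problems

### 3.1 Introduction

**Theorem 3.1** *Fix $d,k\ge3$. Let $A$ be uniformly distributed among the $m\times n$ 0-1 matrices with row sums $d$ and column sums $k$, where $md=nk$. There is $\gamma=\gamma(d,k)>0$ such that the following hold with probability tending to one as $n\to\infty$.*

*a) If $d\le k$, then $\mathcal F=\emptyset$.*

*b) If $d>k$, then $e/d\in N_+^{\lfloor n^\gamma\rfloor}(P)$. In particular, $\mathcal F\ne\emptyset$.*

*c) If $d>k$, consider a tree that branches on $x_j=0$ or $x_j=1$, and in which the face $F$ at every leaf has $N_+^{\lfloor n^\gamma\rfloor}(F)=\emptyset$. Every such tree has at least $2^{n^\gamma}$ leaves.*

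Suppose that $d>k$ and (1.1) holds. If we append a column as in Corollary 2.2, then with high probability $\mu^*=1$, while the bound is still zero after $\lfloor n^\gamma\rfloor$ rounds.

We use two published results on this random matrix. Each holds with probability tending to one.

- If $d\ne k$, then $A$ has full rank, and its smallest positive singular value is at least $|\sqrt{d-1}-\sqrt{k-1}|-o(1)$ [BDH22].
- If $d=k\ge3$, then $A$ is nonsingular [HUA21].

For $d\le k$ they give $P=\{e/d\}$, so part a) follows from Theorem 2.1. From now on $d>k$, and therefore $d\ge4$.

The idea for b) is as follows. On a tree, a change in one variable can be absorbed by the other variables in its rows, then by their neighbours, and so on. At the point $e/d$, the squared norm of the change is multiplied by $(k-1)/(d-1)<1$ at each step. This is the Kesten–Stigum condition. We use it to build exact SDP solutions, and we find a property of points in $P$ that fixing a variable disturbs only additively.

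Spreading a change along a tree was used for linear rounds in [STT07]. Closing the fixed set under short paths is adapted from [BCK15].

### 3.2 Structure of the Incidence Graph

Let $\Gamma$ be the bipartite graph on the rows and columns of $A$. For a set $I$ of rows, let $C(I)$ be the set of columns meeting $I$, and put

$$\operatorname{exc}(I)=(d-1)|I|-|C(I)|.$$

This is the number of edges minus the number of vertices in the subgraph on $I\cup C(I)$. It is an upper bound for the same difference in any subgraph with row set $I$.

We fix the parameters

$$\theta=\Big(1-\frac1{2d}\Big)^{1/2},\quad \kappa=6d\,2^d,\quad \lambda=\frac{\log n}{6\log(2\kappa)},\quad R=\Big\lfloor\frac{\lambda}{10M}\Big\rfloor,\quad r=\lfloor\theta^{-R/2}\rfloor,$$

where $M\ge10$ is an integer with $\theta^{M-1}(dk)^3\le1$. Note that $(k-1)/(d-1)<\theta^2$. There is $\gamma>0$ with $2n^\gamma\le r\le n^{1/10}$ for large $n$. Throughout, $n$ is large and implied constants depend only on $d$ and $k$.

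**Lemma 3.1** *With probability tending to one:*

*a) $\|A^ty\|\ge\sigma\|y\|$ for all $y$, where $\sigma=(\sqrt{d-1}-\sqrt{k-1})/2$;*

*b) $\operatorname{exc}(I)\le|I|/\lambda$ whenever $|I|\le\sqrt n$;*

*c) $\Gamma$ has at most $(dk)^{4R}$ cycles of length at most $8R$.*

**Proof.** Part a) follows from [BDH22]. For b) and c) we may use the configuration model, which is simple with probability bounded away from zero [WOR99].

Expose the $dw$ edges at a set $I$ of $w\le\sqrt n$ rows. Each hits a previously seen column with conditional probability at most $2dw/n$, and exactly $w+\operatorname{exc}(I)$ of them do so. The probability that some set of $w$ rows has excess at least $s\ge1$ is therefore at most

$$(3m/w)^w\,2^{dw}(2dw/n)^{w+s}\le\kappa^wn^{-s/3}.$$

For $s=\lfloor w/\lambda\rfloor+1$ this is at most $2^{-w}n^{-1/6}$. Summing over $w$ gives b).

The expected number of cycles with $s\le4R$ rows is at most

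$$\frac{(mn\,d(d-1)k(k-1))^s}{2s\,(md-2s)^{2s}}\le((d-1)(k-1))^s.$$

Markov's inequality gives c). □

The rest of the argument is deterministic and uses only these three properties.

For a set $U$ of rows, let $\Gamma_U$ be obtained by contracting $U\cup C(U)$ to a root $o$. Loops are deleted, and parallel edges count as a cycle. The columns in $C(U)$ have *depth* zero. A row at distance $2s-1$ from $o$, or a column at distance $2s$, has depth $s$. Vertices not connected to a root have infinite depth.

We call $U$ *closed* if $\Gamma_U$ has no cycle of length at most $8R$. In that case the vertices of depth at most $2R$ form a tree. The *parent* of a row in this tree is its unique column of smaller depth, and its other columns are its *children*.

**Lemma 3.2** *Let $U_0$ be the set of rows lying on cycles of length at most $8R$.*

*a) Every component of the subgraph on $U_0\cup C(U_0)$ has exactly one cycle. The set $U_0$ is closed, and the ball of radius $2MR+1$ about $o$ in $\Gamma_{U_0}$ is a tree.*

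*b) For any columns $j_1,\dots,j_r$ there are closed sets $U_0\subseteq U_1\subseteq\dots\subseteq U_r$ with $j_q\in C(U_q)$ and $|U_q\setminus U_0|\le16Rq$. The set $U_q$ depends only on $j_1,\dots,j_q$.*

**Proof.** By Lemma 3.1 b), a connected subgraph with fewer than $\lambda$ rows has at most one cycle. So distinct cycles of length at most $8R$ are more than $\lambda$ apart. Call the rows of such a cycle, with all their columns, a *block*. The blocks are disjoint, and each has one cycle, excess zero and at most $4R$ rows.

If the ball in a) were not a tree, two distinct paths of length at most $2MR+1$ would lead from $o$ to the same vertex. Together with the one or two blocks where they start, they would form a connected subgraph with two cycles and at most $2MR+2+8R<\lambda$ rows. This is impossible.

A cycle of length at most $8R$ in $\Gamma_{U_0}$ therefore cannot contain $o$. By the definition of $U_0$, it cannot avoid $o$ either. This proves a).

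To pass from $U_{q-1}$ to $U_q$, first add a row containing $j_q$. Then, as long as the contracted graph has a cycle of length at most $8R$, add the rows of that cycle.

Such a cycle passes through $o$. If it has $w$ rows, it brings at most $(d-2)w+w-1$ new columns, so it raises the excess by at least one. A single row lowers the excess by at most one. After $q$ single rows and $s$ cycles, the excess is thus at least $s-q$.

Each of these $q+s$ pieces has at most $4R$ rows and shares columns with at most one block. Deleting the untouched blocks leaves at most $8R(q+s)$ rows and does not change the excess. As long as $s\le3q+1$, Lemma 3.1 b) applies and gives

$$s-q\le 8R(q+s)/\lambda\le(q+s)/2.$$

So $s$ never exceeds $3q$, and b) follows. □

The singular value bound survives the deletion of columns near the root.

**Lemma 3.3** *Let $U$ be closed. Let $S$ consist of $C(U)$ and all children of some of the rows of depth one. Let $B$ be obtained from $A$ by deleting the columns in $S$ and then the zero rows. Then $\|y\|=O(\|B^ty\|)$ for all $y$.*

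**Proof.** Call a row of $B$ a *boundary row* if it meets $S$. It has depth one or two, and its parent is its only column in $S$. The subtrees below distinct boundary rows are disjoint and avoid $S$.

For a boundary row $i$, let $h^i$ have the value $(-1)^{s-1}(d-1)^{-s}$ on the $s$th generation of columns below $i$, for $1\le s\le R$, and zero elsewhere. That generation has squared norm $(k-1)^{s-1}/(d-1)^s\le\theta^{2s}$. Hence

$$\|h^i\|=O(1),\qquad Bh^i=u_i+w^i,\qquad\|w^i\|=O(\theta^R).$$

The $h^i$ have disjoint supports, and so do the $w^i$. From $y_i=(B^ty)^th^i-y^tw^i$ we obtain

$$\sum_{i\text{ boundary}}y_i^2=O\big(\|B^ty\|^2+\theta^{2R}\|y\|^2\big).$$

Extend $y$ by zeros. Lemma 3.1 a) gives

$$\sigma^2\|y\|^2\le\|A^ty\|^2\le\|B^ty\|^2+k\sum_{i\text{ boundary}}y_i^2.$$

Since $\theta^R\to0$, the result follows. □

### 3.3 Balanced Points

From now on $\varepsilon$ denotes a number with $0\le\varepsilon\le\theta^{R/5}$.

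**Definition 3.1** *Let $U$ be closed. A point $y\in P$ is $(U,\varepsilon)$-balanced if*

$$\Big|y_l-\frac{1-y_p}{d-1}\Big|\le\varepsilon(1-y_p) \tag{3.1}$$

*for all distinct columns $p,l$ of a row $i\notin U$ such that $i$ has depth greater than $R$ or $p$ is the parent of $i$. It is $(U,\varepsilon)$-settled if it is also 0-1 on $C(U)$.*

In a row of depth greater than $R$, we can apply (3.1) in both orders. This gives $|y_l-1/d|\le3\varepsilon$ for all its columns.

We say that $y\in P$ is *realizable on $U$* if its restriction to $C(U)$ is the mean of a random 0-1 vector with exactly one 1 in each row of $U$. The following condition is sufficient.

> (G) Every nonempty set $Q\subseteq C(U)$ of columns at which $y$ is fractional contains a column $l$ such that the sum of $y$ over the columns of $Q$ sharing a row of $U$ with $l$, including $l$, is at most one.

To see this, remove such columns one at a time. In the reverse order, give each column $l$ a subset of $[0,1)$ of measure $y_l$, disjoint from the subsets already given to columns sharing a row of $U$ with it. Integral columns receive the whole interval or the empty set. In each row of $U$ the subsets are disjoint and have total measure one. A uniform point of $[0,1)$ then gives the required vector.

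**Lemma 3.4** *Let $U$ be closed, let $R'\ge R$, and suppose that the ball of radius $2R'+1$ about $o$ is a tree. Let $y$ be $(U,\varepsilon)$-balanced and realizable on $U$, with at most $\tau$ fractional entries in $C(U)$. Assume that $\eta:=\sqrt\tau\,\theta^{R'}\le\theta^{R/5}$. Then $y$ is a convex combination of $(U,\varepsilon+O(\eta+\theta^R))$-settled points.*

**Proof.** Consider a row of depth at most $R'$, with parent $p$. For each child $l$, put $\pi_l=y_l/(1-y_p)$, or $\pi_l=1/(d-1)$ if $y_p=1$. These numbers add up to one in the row, and each is within $\varepsilon$ of $1/(d-1)$.

Let $a$ be the random vector that realizes $y$. Define $z=z(a)$ by

- $z=a$ on $C(U)$;
- $z_l=\pi_l(1-z_p)$ at depths $1,\dots,R'$;
- $z=y$ elsewhere.

This is affine in $a$ and has mean $y$. We have $z_l-y_l=-\pi_l(z_p-y_p)$. So from one depth to the next, the squared norm of $z-y$ is multiplied by at most

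$$(k-1)(d-1)\Big(\frac1{d-1}+\varepsilon\Big)^2\le\theta^2.$$

The residual $w=Az-e$ is supported on the rows of depth $R'+1$. It has mean zero and norm $O(\eta)$.

Apply Lemma 3.3 with $S$ the set of all columns of depth at most one, and put

$$x(a)=z-B^t(BB^t)^{-1}w,$$

where the correction is extended by zero on $S$. Then $Ax(a)=e$, the mean of $x(a)$ is $y$, and $\|x(a)-z\|=O(\eta)$.

On $S$ we have $x(a)=z\ge0$. Outside $S$, the entries of $z$ are bounded below by a positive constant. Thus $x(a)\in P$, and it is 0-1 on $C(U)$.

It remains to check (3.1). In rows of depth one, the ratios $\pi_l$ are kept exactly. In rows of depths $2,\dots,R$, the vector $z$ keeps them and $1-z_p\ge1/2$, so the correction changes them by $O(\eta)$. In deeper rows $|z_l-y_l|\le(1/3+\varepsilon)^R\le\theta^R$, so the ratios change by $O(\eta+\theta^R)$. □

### 3.4 An Exact SDP Solution

In this subsection $U$ is closed and $x$ is $(U,\varepsilon)$-settled. We construct a matrix $Y\in\mathcal F$ with $x(Y)=x$.

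Call a column *free* if $0<x_j<1$, and call a row *live* if it contains a free column. Put

$$\beta_0=\frac{d-2}{(d-1)^2},\qquad\beta=\frac{1-\beta_0}{d-1}.$$

Then $\beta\le7/27$ and $(d-1)\beta<\theta^2$. The contraction $\xi\mapsto(1-\xi)/(d-1)$ sends

$$1\mapsto0\mapsto\frac1{d-1}\mapsto\beta_0.$$

It maps the interval $[\beta_0,\beta]$, which contains $1/d$, into itself. So (3.1) has the following consequences.

- The columns that are not free form a set $S$ as in Lemma 3.3. It consists of $C(U)$ and the children of the rows whose parent has value one.
- The free columns of boundary rows have value $1/(d-1)+O(\varepsilon)$. We call them *heavy*.
- The other free columns have values within $O(\varepsilon)$ of $[\beta_0,\beta]$. We call them *light*.

Let $B$ be the matrix of live rows and free columns, and let $\Gamma'$ be its graph. Each free column lies in $k$ live rows, and $\Gamma'$ has no cycle of length at most $8R$. Distinct boundary rows are more than $8R-6$ apart in $\Gamma'$, since each is joined to $o$ by at most three edges outside $\Gamma'$.

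For a live row $i$, let $F_i$ be its set of free columns, and put

$$\Sigma_i=\operatorname{Diag}(x_{F_i})-x_{F_i}x_{F_i}^t.$$

Vectors and matrices indexed by $F_i$ are extended by zeros when necessary.

The ball of radius $2R+2$ about $i$ in $\Gamma'$ is a tree. Its columns at distance $2s+1$ from $i$ form *generation* $s$. Its rows at distances $2,4,\dots,2R$ are *visited*. The *entry* of a visited row is its column nearest to $i$.

For $\alpha\in\mathbb R^{F_i}$, define $g=g(i,\alpha)$ by $g=\Sigma_i\alpha$ on $F_i$, and by

$$g_l=-\frac{x_l}{1-x_p}\,g_p \tag{3.2}$$

for the columns $l\ne p$ of each visited row with entry $p$. Elsewhere $g=0$.

**Lemma 3.5** *Generation $s$ of $g(i,\alpha)$ has norm $O(\theta^s)\|\alpha\|$. Consequently $\|g\|=O(\|\alpha\|)$ and $\|Bg\|=O(\theta^R)\|\alpha\|$.*

**Proof.** Give column $l$ the weight $\omega_l=g_l^2/(x_l(1-x_l))$, and let $x_{\max}\le1/(d-1)+o(1)$ be the largest free value. By (3.2), the total weight of the columns immediately following $p$ is at most

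$$\frac{(k-1)x_p}{1-x_{\max}}\,\omega_p\le\big((d-1)x_p+o(1)\big)\,\omega_p.$$

The factor is at most $\theta^2$ if $p$ is light, and at most 2 if $p$ is heavy.

The ball contains at most one boundary row, so a path from $i$ contains at most two heavy columns. Multiply each weight by $\theta^2/2$ for each of its heavy proper ancestors. The modified total decreases by a factor $\theta^2$ in each generation, and the modification is by a bounded factor. This proves the first statement.

Finally, $Bg$ vanishes at $i$ and at the visited rows. Only generation $R$ contributes to the other rows. □

**Theorem 3.2** *There is an $n\times n$ matrix $Z\succeq0$, supported on the free columns, such that*

$$AZ=0,\qquad Z_{jj}=x_j(1-x_j),\qquad Z_{jl}=-x_jx_l\quad\text{for }(j,l)\in J.$$

*Moreover, $\|Zu_j-g(i,u_j)\|=O(\theta^R)$ whenever $j\in F_i$.*

The matrix $D$ in the proof is the Hessian of the Bethe free energy [YFW05]. Its inverse on the null space of $B$ approximates a maximum determinant completion [GJSW84]. We then correct this approximation to an exact completion.

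**Proof.** We work on the free columns. Put $X=\operatorname{Diag}(x)$, $\nu_j=x_j(1-x_j)$ and

$$D=kX^{-1}-(k-1)\operatorname{Diag}(\nu)^{-1},\qquad\text{so that}\quad D_{jj}=\frac{1-kx_j}{\nu_j}.$$

*Step 1: $D$ is uniformly positive definite on the null space of $B$.* For light $j$, the entry $D_{jj}$ is bounded below by a positive constant. For heavy $j$, we have $D_{jj}\ge-o(1)$, because $k\le d-1$.

Each heavy column lies in a live row whose other columns are all light. If $Bf=0$, the equations of these rows give

$$\sum_{j\text{ heavy}}f_j^2\le dk\sum_{l\text{ light}}f_l^2.$$

Hence $f^tDf=\Omega(\|f\|^2)$. Let the columns of $V$ be an orthonormal basis of the null space, and put

$$K=V(V^tDV)^{-1}V^t.$$

Then $K\succeq0$, $\|K\|=O(1)$ and $KB^t=0$. Also $KDf=f$ whenever $Bf=0$.

*Step 2: $K\alpha$ is close to $g=g(i,\alpha)$.* Assume $\|\alpha\|\le1$. On $F_i$, and on a visited row $i'$ with entry $p$, we have respectively

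$$(X^{-1}g)_{F_i}=\alpha-(x_{F_i}^t\alpha)\,e,\qquad (X^{-1}g)_{F_{i'}}=\frac{g_p}{\nu_p}\,u_p-\frac{g_p}{1-x_p}\,e. \tag{3.3}$$

The vector $kX^{-1}g$ is the sum of the restrictions of $X^{-1}g$ to all live rows. The multiples of $e$ in (3.3) lie in the range of $B^t$.

Each column $p$ of generation less than $R$ is the entry of exactly $k-1$ visited rows. So its terms $g_pu_p/\nu_p$ cancel against the second part of $D$. What remains, apart from $\alpha$, comes from generation $R$. By Lemma 3.5,

$$Dg=\alpha+B^ty+O(\theta^R)$$

for some $y$. By Lemmas 3.3 and 3.5, we also have $g=f+O(\theta^R)$ with $Bf=0$. Multiplying the last display by $K$ gives

$$K\alpha=g(i,\alpha)+O(\theta^R). \tag{3.4}$$

*Step 3: an exact correction.* Let $\mathcal E$ be the space of families $E=(E_i)$, indexed by the live rows, such that

- $E_i$ is a symmetric matrix on $F_i$ with $E_ie=0$;
- the diagonal entry $E_{pp}$ at a column $p$ is the same in all its rows.

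Put $\|E\|=\max_i\|E_i\|$. The family $\Sigma=(\Sigma_i)$ lies in $\mathcal E$. For a symmetric matrix $H$ with $BH=0$, so does the family $\rho(H)$ of its principal submatrices on the sets $F_i$. By (3.4),

$$\|\Sigma-\rho(K)\|=O(\theta^R).$$

For $E\in\mathcal E$ define

$$W(E)=\sum_iX^{-1}E_iX^{-1}-(k-1)\sum_p\frac{E_{pp}}{\nu_p^2}\,u_pu_p^t.$$

This matrix has a bounded number of nonzero entries in each row, so $\|W(E)\|=O(\|E\|)$.

Take $g=g(i,\alpha)$ and $g'=g(i,\alpha')$ with $\|\alpha\|,\|\alpha'\|\le1$. We evaluate $g^tW(E)g'$ using (3.3) and the zero row sums of $E$. Row $i$ contributes $\alpha^tE_i\alpha'$. A visited row with entry $p$ contributes $g_pg'_pE_{pp}/\nu_p^2$. These terms cancel against the second sum, as in Step 2, and generation $R$ contributes $O(\theta^{2R})\|E\|$. Together with (3.4), this gives

$$\alpha^tKW(E)K\alpha'=\alpha^tE_i\alpha'+O(\theta^R)\|E\|.$$

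So the linear map $E\mapsto\rho(KW(E)K)$ on $\mathcal E$ is within $O(\theta^R)$ of the identity, and has an inverse of norm at most 2. Choose $E$ with

$$\rho(KW(E)K)=\Sigma-\rho(K),\qquad\|E\|=O(\theta^R),$$

and put

$$Z=K+KW(E)K=K^{1/2}\big(I+K^{1/2}W(E)K^{1/2}\big)K^{1/2}.$$

Then $Z\succeq0$, $BZ=0$, $\rho(Z)=\Sigma$ and $\|Z-K\|=O(\theta^R)$.

Extend $Z$ by zeros. The required entries involving a column that is not free are all zero, so they are correct as well. The last statement follows from (3.4). □

### 3.5 Fixing a Variable

With $x$ and $Z$ as above, put

$$Y=\begin{pmatrix}1&x^t\\x&xx^t+Z\end{pmatrix}\in\mathcal F.$$

For a free column $j$ and $b\in\{0,1\}$, define

$$y^{j,b}=x+\frac{b-x_j}{x_j(1-x_j)}\,Zu_j.$$

Then

$$Yu_j=x_j\,(1,y^{j,1}),\qquad Y(u_0-u_j)=(1-x_j)\,(1,y^{j,0}). \tag{3.5}$$

**Lemma 3.6** *Let $U'\supseteq U$ be closed, with $j\in C(U')$ and $|U'\setminus U|\le\sqrt n$. Put $y=y^{j,b}$. Then*

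*a) $y\in P$, $y_j=b$, and $y$ agrees with $x$ on the columns that are not free;*

*b) $y$ is $(U',\varepsilon+O(\theta^R))$-balanced;*

*c) $y$ is realizable on $U'$.*

**Proof.** Fix a row $i_0$ containing $j$. Let $\hat y$ be defined like $y$, with $g(i_0,u_j)$ in place of $Zu_j$. Then

$$\|y-\hat y\|=O(\theta^R),\qquad\|y-x\|=O(1).$$

We now count $i_0$ as a visited row with entry $j$. We have $\hat y_j=b$, and in every visited row with entry $p$,

$$\hat y_l=\frac{x_l}{1-x_p}(1-\hat y_p)\qquad(l\ne p). \tag{3.6}$$

*a)* Only $y\ge0$ needs proof. Free values of $x$ are at most $1/3+o(1)$. By induction, (3.6) gives $0\le\hat y_l\le1/2+o(1)$ for every free $l\ne j$.

It follows that $\hat y_l\ge x_l/3$, and hence $y_l>0$, unless $b=1$ and $l$ shares a row with $j$. In that case $y_l=x_l+Z_{jl}/x_j=0$ exactly. We have also shown that every entry of $y$ is either 1 or at most $1/2+o(1)$.

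*b)* Let $i\notin U'$ have depth at most $R$ with respect to $U'$. Any path of length at most $2R+1$ from $i$ to $C(U')$ must begin with the parent of $i$. Otherwise $\Gamma_{U'}$ would have a cycle of length at most $4R$.

This has two consequences. First, a row outside $U'$ of depth at most $R$ with respect to $U$ keeps its parent. So $x$ is $(U',\varepsilon)$-balanced. Second, if $i$ is visited, its entry is its parent, since the path from $i$ to $j$ has length at most $2R+1$.

We check (3.1) for $y$, with depths taken with respect to $U'$. If $y_p=1$, it holds because $y\in P$. Otherwise $1-y_p\ge1/2-o(1)$.

In a visited row of depth at most $R$, equation (3.6) shows that $\hat y$ has the same ratios as $x$. Any other row outside $U'$ is unvisited, or is at distance at least $2R+1$ from $j$. It meets only generations $R-1$ and $R$ of the support of $g(i_0,u_j)$, so $\hat y-x=O(\theta^R)$ there. In both cases, the ratios of $y$ differ from those of $x$ by $O(\theta^R)$.

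*c)* We verify (G). Let $Q\subseteq C(U')$ be a nonempty set of columns at which $y$ is fractional. These columns are free. Let $I\subseteq U'\setminus U$ be the set of rows of $U'$ containing at least two columns of $Q$. If some column of $Q$ meets at most one row of $I$, it satisfies (G) by the equations $Ay=e$.

Otherwise the subgraph of $\Gamma'$ on $I\cup Q$ has minimum degree at least two. It contains a cycle, so $|I|>4R$, and it has $|Q|\ge2|I|/k$ columns. By Lemma 3.1 b), at most $2\operatorname{exc}(I)=o(|I|)$ of its vertices have degree above two.

Hence at least $4R/k$ columns $l\in Q$ have degree two and have both neighbouring rows of degree two. Let $p,p'$ be the other columns of $Q$ in those two rows.

Only $O(1)$ entries of $y-x$ exceed $1/100$ in absolute value. Since $R\to\infty$, we can choose $l$ so that none of $p,l,p'$ is among them. At most two of these three columns are heavy, because boundary rows are far apart and $\Gamma'$ has no short cycle. Therefore

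$$y_p+y_l+y_{p'}\le\frac23+\frac7{27}+\frac3{100}+o(1)<1.\qquad\square$$

### 3.6 Proof of the Lower Bounds

**Proof of Theorem 3.1 b).** Let $\delta=\kappa'\sqrt{rR}\,\theta^R$, where $\kappa'$ is a sufficiently large constant. Then

$$(r+1)\delta=O(\sqrt R\,\theta^{R/4})\le\theta^{R/5}.$$

For $0\le q\le r$, let $\mathcal X_q$ consist of all points that are $(U_q,(q+1)\delta)$-settled for some set $U_q$ produced by Lemma 3.2 b).

We first show that $e/d\in\operatorname{conv}\mathcal X_0$. This point is $(U_0,0)$-balanced. It also satisfies (G) on $U_0$. Indeed, every component has just one cycle. So any set $Q$ has a column whose neighbours in $Q$ lie in one row, or else a column with at most two neighbours in $Q$, and $3/d<1$.

By Lemma 3.1 c), we have $|C(U_0)|\le4dR(dk)^{4R}\le(dk)^{6R}$. Lemma 3.4 applies with $R'=MR$ and

$$\eta\le(dk)^{3R}\theta^{MR}\le\theta^R.$$

This proves the claim.

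Next let $x\in\mathcal X_q$ with $q<r$, and let $j$ be free. Take $j_{q+1}=j$ in Lemma 3.2 b). Apply Lemma 3.6 with $U'=U_{q+1}$, and then Lemma 3.4 with $R'=R$ and $\tau=16dRr$. The balance parameter increases by at most $\delta$, so

$$y^{j,0},\ y^{j,1}\in\operatorname{conv}\mathcal X_{q+1}. \tag{3.7}$$

Free columns exist, since $S$ has $o(n)$ elements. As $x$ lies between $y^{j,0}$ and $y^{j,1}$, it too belongs to $\operatorname{conv}\mathcal X_{q+1}$. For a column $j$ that is not free, the vectors $Yu_j$ and $Y(u_0-u_j)$ are $0$ and $(1,x)$, in some order.

By (3.5) and (3.7), the matrix $Y$ shows that $x\in N_+(\operatorname{conv}\mathcal X_{q+1})$. Downward induction from $\mathcal X_r\subseteq P$ gives

$$\mathcal X_q\subseteq N_+^{r-q}(P). \tag{3.8}$$

Hence $e/d\in N_+^r(P)$. □

**Proof of Theorem 3.1 c).** Put $s=\lfloor n^\gamma\rfloor$. For a face $F$ of $P$ we have

$$N_+^s(P)\cap F\subseteq N_+^s(F).$$

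This follows by induction on $s$. A point of $F$ is a convex combination of the normalized vectors $Yu_j$ and $Y(u_0-u_j)$, so these also lie over $F$.

By (3.8), a node whose face meets $\mathcal X_q$, with $q\le r-s$, is not a leaf. We claim that it has at least $2^{r-s-q}$ leaves below it. This is clear if $q=r-s$. Otherwise let $x\in\mathcal X_q$ lie in its face, let $j$ be its branching column, and use induction on the size of its subtree.

If $x_j$ is integral, then $x$ lies in the face of one child. If $x_j$ is fractional, then $y^{j,0}$ and $y^{j,1}$ lie in the faces of the two children, by Lemma 3.6 a). By (3.7), both faces then meet $\mathcal X_{q+1}$. This proves the claim.

The root therefore has at least $2^{r-s}\ge2^{n^\gamma}$ leaves below it. □

## 4 Summary and Discussion

Zhao's relaxation cuts off every vertex and edge of the LP polytope that contains no partition. This guarantee stops at dimension two.

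On random regular problems with fixed $d,k\ge3$, the relaxation proves infeasibility, with high probability, exactly when the linear equations have a unique solution. Adding nonnegativity constraints, applying $n^\gamma$ Lovász–Schrijver rounds, and branching on variables with fewer than $2^{n^\gamma}$ nodes all leave this threshold unchanged.

Three questions remain for future work.

- Our exponent $\gamma$ is small, because the errors in Lemmas 3.4 and 3.6 are controlled by the lengths of cycles. We do not know whether a linear number of rounds is needed for every $d>k$ satisfying (1.1).
- The proof gives no lower bound for the higher levels of the Lasserre hierarchy.
- The matrix in Theorem 2.3 has negative entries. We have not determined the smallest dimension of a face without partitions that survives when $Y\ge0$ is imposed.
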